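# Dimension in the case against accuracy: the exact exponent of ROC optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For monotone Horn programs of unbounded size, the accuracy is optimized by a minimum cut, whereas Nock showed that its usual replacements are intractable. His result concerns exact optimization over many predicates. We determine how much is lost by an efficient algorithm when the examples have a fixed number $d$ of ordered attributes.

Up to $d=3$, essentially nothing is lost. Every continuous criterion on a fixed number of rates has an additive approximation scheme. The best detection rate under an exact bound on false alarms has a multiplicative one, which gives a PTAS for the partially ordered knapsack problem on three-dimensional orders.

For general $d$, put $k=\lfloor d/2\rfloor$. If detection rate $\beta$ is attainable under a given bound on false alarms, we attain in polynomial time, under the same bound, detection rate $\Omega_d(\beta^k)$ and miss rate $O_d((1-\beta)^{1/k})$. Under the Small Set Expansion Hypothesis, both guarantees are optimal up to logarithmic factors, for every $d\ge4$ and every bound in $(0,1)$.

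## 1. Introduction

Many classification systems are required to be monotone. A patient whose measurements are all more alarming than those of a referred patient should be referred too, and the same holds for fraud alerts or credit decisions. Such a classifier is a set of rules, each of which fires when some attributes exceed some thresholds. If the number of rules is left free, the most accurate one on a sample is found by a minimum cut [4,18,24].

These are also applications in which the accuracy is a poor guide. The class of interest is rare, and the costs of the two errors are seldom known [13,19]. The user would rather bound the false alarms and detect as much as possible, or optimize some other function of the by-class rates.

Nock [17] asked what this change costs computationally. For Horn programs over unary predicates, he proved that adding constraints to the accuracy, reaching a prescribed Receiver Operating Characteristic (ROC) point, and maximizing the product of the by-class accuracies are all hard, however many clauses are allowed. His reductions use as many predicates as a graph has vertices, and they concern exact optima. They do not say how close to the optimum one can get, or what happens with few attributes.

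Two lines of work bear on this question. The first allows random mixtures of classifiers. The attainable rates then form a convex set, and many criteria reduce to cost-sensitive learning [16,19]. But a mixture may treat two identical cases differently, and it is not a set of rules.

The second studies the same problem as *partially ordered knapsack*. It is strongly NP-hard in general [10]. Kolliopoulos and Steiner [12] gave a fully polynomial approximation scheme for two-dimensional orders. Kumar, Sintos and Suri [14] studied a geometric special case, in which points are exposed by deleting rectangles. They gave a scheme for translates of one rectangle, bicriteria guarantees for more general shapes, and a reduction from Densest Subgraph. We know of no earlier approximation scheme for three attributes, and of no matching bounds for more.

We follow the three directions of [17].

First, we complete the accuracy with arbitrary requirements on the rates of a fixed number of classes or groups. With three attributes, the whole set of attainable rates, which is not convex, can be approximated efficiently.

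Then, we turn to ROC analysis, where our main result lies. We give an approximation scheme for three attributes. For every $d$ we give an algorithm whose loss is governed by the exponent $\lfloor d/2\rfloor$, and we show that this exponent cannot be improved.

Finally, we consider the product criterion. It can be approximated arbitrarily well with three attributes, and not with four.

The positive results are unconditional and deterministic, and they carry the new ideas. The negative results are short reductions from known conditional hardness theorems. Section 2 fixes the formalism, Section 3 presents the criteria and the tools, and Section 4 states the results. Appendix A contains the construction common to all algorithms, and Appendix B the proofs of the theorems.

## 2. Monotone programs and ILP

A sample is a set $X\subset\mathbb Q^d$ of $n$ points, ordered coordinatewise. It carries two rational probability distributions: $p$ for the positive class and $w$ for the negative class. A point may have weight in both. As in [17], the sample is the whole domain, and we study computational issues only.

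A clause has the form
$$q(x)\leftarrow (x_1\ge t_1)\wedge\dots\wedge(x_d\ge t_d),$$
and a *program* is any finite set of clauses. Write ${\uparrow}x=\{y\in X:y\ge x\}$ and ${\downarrow}x=\{y\in X:y\le x\}$. A set $U\subseteq X$ is an *up-set* if ${\uparrow}x\subseteq U$ for every $x\in U$. Programs accept exactly the up-sets, and we identify the two. The true and false positive rates are
$$TPR(U)=p(U),\qquad FPR(U)=w(U).$$

This is the Inductive Logic Programming (ILP) formalism of [17], with one parameter made explicit. Suppose that the unary predicates can be split into $d$ chains for implication on the sample. Let $x_i$ count the predicates of the $i$th chain that an example satisfies. Conjunctions of predicates then become the clauses above. By Dilworth's theorem, the least such $d$ is the largest number of predicates none of which implies another.

We assume $d\ge2$, and use throughout the notation
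$$k=\lfloor d/2\rfloor .$$
Constant attributes can always be added, so the case $d\le3$ reduces to $d=3$.

In the algorithms we also assume that each attribute takes each of the values $1,\dots,n$ exactly once. To ensure this, replace $x_i$ by its rank, breaking ties by the lexicographic order of the points. The order on $X$ is unchanged.

An *orthant* is a set $\{y\in\mathbb R^d:y_i>t_i\text{ for all }i\}$, with *apex* $t\in(\mathbb R\cup\{-\infty\})^d$. Orthants have at most $(n+1)^d$ different intersections with $X$, so they can be enumerated.

## 3. Replacement criteria and the proof technique

### 3.1. Extending the accuracy

Let $\mu_1,\dots,\mu_m$ be rational probability distributions on $X$. They may describe the two classes, or each class within each of several groups. The *profile* of a program $U$ is $(\mu_1(U),\dots,\mu_m(U))$. The first five constraints of [17], on the balance of errors, one-sided errors, precision and recall, depend only on the profile. So do the usual group fairness requirements.

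**Problem 1.** *Given $\varepsilon>0$, can we efficiently list programs whose profiles come within $\varepsilon$ of every attainable profile?*

### 3.2. Replacing the accuracy: the ROC analysis

The best ROC point with false positive rate at most $\alpha$ has height
$$\beta^*=\max\{p(U):U\text{ is an up-set},\ w(U)\le\alpha\}.$$
Varying the misclassification costs yields the vertices of the upper convex hull of the ROC points. It does not tell us what lies between two vertices.

**Problem 2.** *Given $\alpha$, what detection rate can be reached efficiently by a program with $FPR\le\alpha$, as a function of $\beta^*$ and $d$?*

No violation of the bound $\alpha$ is allowed.

### 3.3. Replacing the accuracy by a single criterion

The single criterion studied in [17] is $\Gamma=TPR\times(1-FPR)$, the square of the geometric mean used in [13].

**Problem 3.** *For which $d$ can $\Gamma$ be efficiently maximized within every fixed additive error?*

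### 3.4. Basic tools

The algorithms rely on four classical facts.

**(F1) Empty orthants** [2,11]. Let $R\subset\mathbb R^d$ be finite, with no two points sharing a coordinate. There are $O_d((|R|+1)^k)$ inclusion-maximal orthants that miss $R$.

**(F2) Nets** [9]. Consider a weighted finite set and a family of subsets of VC dimension at most $d$. For $0<\gamma\le1/2$, some $O_d(\gamma^{-1}\log\gamma^{-1})$ points meet every member that has more than a fraction $\gamma$ of the weight. The sets ${\downarrow}y$ form such a family.

**(F3) Planarity** [23]. A graph is planar if and only if its vertex–edge incidence order embeds in the coordinatewise order of $\mathbb R^3$.

**(F4) Divisions** [7]. There is a constant $C_0$ with the following property. Given a planar graph on $M$ vertices and $t\ge C_0$, one can compute in polynomial time vertex sets $V_1,\dots,V_s$, each of size at most $t$, such that every vertex and every edge lies within one of them and
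$$\sum_j|\partial V_j|\le C_0M/\sqrt t .$$
Here $\partial V_j$ is the set of vertices of $V_j$ that also belong to another of the sets.

Our plan is to guess a few clauses, solve a linear relaxation, and interpolate between the two nested programs that it returns. This outline is familiar in budgeted optimization [22]. The difficulty is that there may be no useful program between the two. We show that a suitable guess creates such programs, and that (F1) controls their quality. The sampling argument is in the manner of Clarkson and Shor [5]. Combining shallow cells with planar separators is an idea from geometric data structures [1,3].

For the negative results, call a gap problem *Hard* if it has no polynomial-time algorithm unless the Small Set Expansion Hypothesis [20] fails or $NP\subseteq BPP$. We use two known Hard problems. Edges may be weighted in both.

**(F5) Dense subhypergraphs** (Ghoshal and Lee [8]). For each $k\ge2$ there are $b_k,B_k>0$ such that, for all sufficiently small rational $\mu>0$, the following cases are Hard to distinguish. The input is a hypergraph of arity $k$ on $N$ vertices.

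- *Yes:* some set of at most $\mu N$ vertices contains a fraction at least $b_k\mu/\log(1/\mu)$ of the edges.
- *No:* every such set contains a fraction at most $B_k\mu^k$ of the edges.

**(F6) Balanced cuts** (Raghavendra, Steurer and Tulsiani [21]). In a graph, let $\pi$ be the distribution proportional to the degrees, and let $\mathrm{cut}(S)$ be the fraction of edges with exactly one end in $S$. There is $b>0$ such that, for arbitrarily small $\xi>0$, the following cases are Hard to distinguish.

- *Yes:* some $S$ has $\pi(S)=1/2$ and $\mathrm{cut}(S)\le\xi$.
- *No:* every $S$ with $1/4\le\pi(S)\le3/4$ has $\mathrm{cut}(S)\ge b\sqrt\xi$.

## 4. Results

### 4.1. Extending the accuracy

**Theorem 1.** *Let $d\le3$. In time $2^{\mathrm{poly}(m/\varepsilon)}$ times a fixed polynomial in the input length, one can compute a list of programs such that the profile of every program is within $\varepsilon$, in each coordinate, of the profile of a listed one.*

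Hence every fixed continuous criterion of the profile can be optimized within any additive error. Continuous constraints on the profile can be imposed as well, with arbitrarily small slack. Neither convexity nor monotonicity of the criterion is needed, and the criterion may be chosen after the list is built.

### 4.2. Replacing the accuracy: the ROC analysis

With three attributes, the slack can be removed and the error made relative.

**Theorem 2.** *Let $d\le3$ and fix $\varepsilon>0$. There is a polynomial-time algorithm which, given a sample and $\alpha$, returns a program with*
$$FPR\le\alpha,\qquad TPR\ge\beta^*-\varepsilon\min\{\beta^*,1-\beta^*\}.$$

The degree of the polynomial is $O(\varepsilon^{-4}\log^3(1/\varepsilon))$. The next two theorems treat every dimension.

**Theorem 3.** *For each $d\ge2$ there are $c_d,C_d>0$ and a polynomial-time algorithm which, given a sample and $\alpha$, returns a program with*
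$$FPR\le\alpha,\qquad TPR\ge c_d\,(\beta^*)^{k},\qquad 1-TPR\le C_d\,(1-\beta^*)^{1/k}.$$

**Theorem 4.** *For each $d\ge4$ there are $c'_d,C'_d>0$ such that the following holds for every rational $\alpha\in(0,1)$ and all sufficiently small $\delta>0$.*

(i) *It is Hard to distinguish $\beta^*\ge\delta$ from $\beta^*\le C'_d\,(\delta\log(1/\delta))^k$.*

(ii) *It is Hard to distinguish $1-\beta^*\le\delta$ from $1-\beta^*\ge c'_d\,(\delta/\log(1/\delta))^{1/k}$.*

(iii) *Assuming only the Exponential Time Hypothesis, no polynomial-time algorithm always returns a program with $FPR\le\alpha$ and $TPR=\Omega(\beta^*)$.*

The exponents of Theorem 3 are therefore optimal at both ends of the ROC space. As in [17], the difficulty does not depend on the bound that the user chooses. It depends on the number of attributes, and the exponent rises with every second one. Part (i) also shows that Theorem 1 does not extend to $d=4$, already for $m=2$.

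### 4.3. Replacing the accuracy by a single criterion

**Theorem 5.** *If $d\le3$, then $\Gamma$ can be maximized within any additive error $\varepsilon$, in time $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial. If $d\ge4$, there is $\varepsilon>0$ such that approximating its maximum within $\varepsilon$ is Hard.*

### 4.4. Beyond classification and ILP

Read $p$ as a profit, $w$ as a size, and the order as precedence constraints. Problem 2 is then partially ordered knapsack. Its covering version asks for a closed set of least size that reaches a given profit. Theorem 2 and its proof give the following.

**Corollary 6.** *Partially ordered knapsack and its covering version have polynomial-time approximation schemes on orders given as the intersection of three linear orders.*

By Theorem 4(iii), the knapsack version has no constant-factor approximation for four linear orders, under the Exponential Time Hypothesis.

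## 5. Conclusion

For monotone programs, the accuracy is tractable in every dimension. The cost of replacing it is governed by the number of maximal empty orthants that a point set can have. The cost is negligible up to dimension three, where that number is linear. Beyond, it follows the same exponent $\lfloor d/2\rfloor$.

Two questions remain. One is the logarithmic gap between Theorems 3 and 4. The other is whether Theorem 2 can be made fully polynomial. By (F3), this would give a polynomial algorithm for the densest subgraph of prescribed size in a planar graph, a problem that goes back to [6].

## Appendix A. The global construction

We treat two problems.

- *Packing:* maximize $p(U)$ over up-sets with $w(U)\le\alpha$. The optimum is $\beta^*$.
- *Covering:* minimize $w(U)$ over up-sets with $p(U)\ge\rho$. Call the optimum $\omega^*$.

The complement of an up-set is an up-set of the reversed order. Minimizing the miss rate subject to $FPR\le\alpha$ is thus a covering problem: reverse the order, exchange $p$ and $w$, and set $\rho=1-\alpha$. Its optimum is $1-\beta^*$.

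For $\tau\ge0$, call $Y\subseteq X$ *$\tau$-light* if $w({\uparrow}x\cap Y)\le\tau$ for every $x\in Y$. When $Y$ is understood, write
$$W=w(Y),\qquad P=p(Y).$$
A $0$-light set has $W=0$.

A *layer* is a tuple $(U_0,Y,\theta,\tau)$ in which $U_0$ and $Y$ are disjoint, both $U_0$ and $U_0\cup Y$ are up-sets, $0\le\theta\le1$, and $Y$ is $\tau$-light. If $S\subseteq Y$ is closed upward within $Y$, then $U_0\cup S$ is an up-set of $X$.

The first lemma reduces both problems to taking a fraction $\theta$ of a light set.

**Lemma 7.** *Fix $0<\varepsilon\le1/2$ and $\Lambda\ge1$, and put $\gamma=\varepsilon^2/\Lambda$. In polynomial time, of degree $O_d(\gamma^{-1}\log\gamma^{-1})$, one can list layers such that:*

(a) *for packing, one of them satisfies*
$$w(U_0)+\theta W+\Lambda\tau\le\alpha,\qquad p(U_0)+\theta P\ge(1-\varepsilon)^2\beta^*;$$

(b) *for covering, one of them satisfies*
$$w(U_0)+\theta W\le\omega^*,\qquad p(U_0)+\theta P\ge\rho,\qquad \Lambda\tau\le\varepsilon\omega^*.$$

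**Proof.** Given an up-set $G$ and $\tau\ge0$, put
$$Z=\{x\in X:w({\uparrow}x\setminus G)\le\tau\}.$$
This is an up-set containing $G$, and every subset of $Z\setminus G$ is $\tau$-light. Let $\mathcal P$ be the polytope of monotone functions $h:X\to[0,1]$ with $\mathbf 1_G\le h\le\mathbf 1_Z$. Extend $p$ and $w$ linearly to functions.

Any $h\in\mathcal P$ is a convex combination of the indicators of its level sets $\{h>s\}$, $0\le s<1$. These sets form a chain of up-sets between $G$ and $Z$. Among their convex combinations of $w$-value at most $w(h)$, maximize the $p$-value. This linear program has two constraints besides nonnegativity, so a basic optimum uses at most two sets. Call them $U_0\subseteq U_1$, with coefficients $1-\theta$ and $\theta$. With $Y=U_1\setminus U_0$, we obtain a layer such that
$$w(U_0)+\theta W\le w(h),\qquad p(U_0)+\theta P\ge p(h).\tag{A.1}$$
It remains to choose $G$, $\tau$ and $h$. Let $U^*$ be an optimal solution.

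(a) Apply (F2) to $U^*$ weighted by $p$. Let $G\subseteq U^*$ be the union of the sets ${\uparrow}x$ over the points $x$ of the net. The algorithm tries all candidates for this net. If $y\notin G$, then ${\downarrow}y$ misses the net, so $p({\downarrow}y\cap U^*)\le\gamma\beta^*$.

Put $B=\alpha-w(G)\ge0$ and $\tau=\varepsilon B/\Lambda$. Exchanging the order of summation gives
$$\sum_{x\in U^*}p(x)\,w({\uparrow}x\setminus G)=\sum_{y\in U^*\setminus G}w(y)\,p({\downarrow}y\cap U^*)\le\gamma\beta^*B=\varepsilon\beta^*\tau .$$
If $B>0$, Markov's inequality yields $p(U^*\setminus Z)\le\varepsilon\beta^*$. If $B=0$, then $U^*\subseteq Z$. In both cases the function
$$(1-\varepsilon)\mathbf 1_{U^*\cap Z}+\varepsilon\mathbf 1_G\in\mathcal P$$
has $p$-value at least $(1-\varepsilon)^2\beta^*$, and $w$-value at most $\alpha-\varepsilon B=\alpha-\Lambda\tau$. Maximize $p(h)$ over $\mathcal P$ subject to $w(h)\le\alpha-\Lambda\tau$, and apply (A.1).

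(b) Start from $G=\emptyset$. While some $x\in U^*$ has $w({\uparrow}x\setminus G)>\varepsilon\omega^*/\Lambda$, add ${\uparrow}x$ to $G$. There are at most $\Lambda/\varepsilon$ steps, so the algorithm can try all candidates for $G$.

Let $\tau$ be the largest value of $w({\uparrow}x\setminus G)$ on $U^*$, or $0$ if $U^*$ is empty. Given $G$, there are at most $n+1$ candidates for $\tau$. We have $\Lambda\tau\le\varepsilon\omega^*$ and $\mathbf 1_{U^*}\in\mathcal P$. Minimize $w(h)$ over $\mathcal P$ subject to $p(h)\ge\rho$, and apply (A.1). □

The next lemma is the source of the exponent.

**Lemma 8.** *There is $a=a_d\in(0,1]$ with the following property. If $Y$ is $\tau$-light, $W>2\tau$ and $L\subseteq Y$, then some orthant $O$ satisfies*
$$w(O\cap Y)\le2\tau,\qquad p(O\cap L)\ge a\,(\tau/W)^k\,p(L).$$

**Proof.** Since $W>0$, we have $\tau>0$. Put $\lambda=2d/\tau$. Form $R$ by including each $y\in Y$ independently with probability $1-e^{-\lambda w(y)}$.

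Fix $x\in L$. The orthant with apex $x-(\frac12,\dots,\frac12)$ meets $Y$ in ${\uparrow}x\cap Y$. It therefore misses $R$ with probability at least $e^{-2d}$. Condition on this event.

For $i=1,\dots,d$ in turn, lower the $i$th coordinate of the apex as far as possible while the orthant still misses $R$. Either that coordinate reaches $-\infty$, or a point of $R$ stops it. A stopping point lies in the relative interior of the $i$th facet, and stays there during the later stages. Hence the final orthant is maximal among those that miss $R$.

Reveal whether a point belongs to $R$ only when it is about to enter the orthant. The points met in stage $i$ have not been revealed before. Indeed, every previously revealed point is either already inside or a stopping point on another facet. If the candidates in this stage have weights $w_1,w_2,\dots$, in order of arrival, the conditional expectation of the weight added is
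$$\sum_j w_j\,e^{-\lambda(w_1+\dots+w_j)}\le\int_0^\infty e^{-\lambda s}\,ds=\frac1\lambda .$$
The $d$ stages add expected weight at most $\tau/2$. With probability at least $1/2$, they add at most $\tau$.

So, with probability at least $e^{-2d}/2$, the point $x$ lies in a maximal empty orthant $O$ with $w(O\cap Y)\le2\tau$. Let $Q$ be the largest value of $p(O\cap L)$ over all orthants with $w(O\cap Y)\le2\tau$. Summing over $x\in L$ and using (F1), we get
$$\tfrac12e^{-2d}p(L)\le Q\cdot O_d\big(\mathbb E(|R|+1)^k\big).$$
The $j$th factorial moment of $|R|$ is at most $(\lambda W)^j$. Hence $\mathbb E(|R|+1)^k=O_d((W/\tau)^k)$, and the lemma follows. □

For $d=3$ the bound is linear in $\tau/W$, but it still loses the constant $a$. Planarity removes this loss. The next lemma is standard, and we prove it for completeness.

**Lemma 9.** *Given finitely many orthants in $\mathbb R^3$, one can compute in polynomial time a planar graph on them in which, for every $y\in X$, the orthants containing $y$ induce a connected subgraph.*

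**Proof.** Without changing the intersections with $X$, make all coordinates of all apexes finite, nonintegral and distinct. The orthant with apex $t$ then contains $y\in X$ exactly when $t\le y$.

Let $T$ be the set of minimal apexes. Join $s,t\in T$ if their coordinatewise maximum $s\vee t$ is above no third member of $T$. Represent this edge by the point $s\vee t$. The vertices are pairwise incomparable, and each edge point is above exactly its two ends. It follows that the edge points are pairwise incomparable, and that none is below a vertex. This embeds the incidence order, so the graph is planar by (F3).

We claim that any two $s,t\in T$ are joined by a path whose vertices are below $s\vee t$. Use induction on the number of members of $T$ below $s\vee t$. If $s$ and $t$ are not adjacent, take a third member $u\le s\vee t$. For some $i$ we have $t_i>s_i$, and then $t_i>u_i$ too. So $s\vee u\le s\vee t$ but $t\not\le s\vee u$, and the induction hypothesis joins $s$ to $u$. Symmetrically, it joins $u$ to $t$.

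Finally, attach each nonminimal apex as a leaf to a minimal apex below it. □

**Lemma 10.** *Let $d=3$ and $0<\varepsilon\le1/3$. There is an integer $t=t(\varepsilon)=O(\varepsilon^{-2}\log^2(1/\varepsilon))$ with the following property. Given a $\tau$-light set $Y$, one can compute in polynomial time sets $Y_1,\dots,Y_s\subseteq Y$, each closed upward within $Y$, such that:*

(a) *$w(Y_j)\le2t\tau$ for every $j$;*

(b) *$p(Y\setminus\bigcup_jY_j)\le\varepsilon P$;*

(c) *$\sum_jw(Y_j\cap D)\le\varepsilon W$, where $D$ is the set of points lying in at least two of the $Y_j$.*

*In particular, $\sum_jw(Y_j)\le(1+\varepsilon)W$.*

**Proof.** If $W\le2\tau$, take $Y_1=Y$. Otherwise, repeatedly choose an orthant with $w(O\cap Y)\le2\tau$ that covers as much uncovered $p$-weight of $Y$ as possible. Stop when at most $\varepsilon P$ remains uncovered.

Each step covers a new point, so there are at most $n$ steps. By Lemma 8 with $k=1$, each step covers a fraction at least $a\tau/W$ of the remaining weight. The number $M$ of chosen orthants therefore satisfies
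$$M\le\Big\lceil\frac{W}{a\tau}\ln\frac1\varepsilon\Big\rceil\le\frac{2W}{a\tau}\ln\frac1\varepsilon .$$

Build the graph of Lemma 9 and divide it by (F4). Let $Y_j$ consist of the points of $Y$ that lie in some orthant of $V_j$. Properties (a) and (b) are immediate.

Suppose $y\in Y_j\cap Y_{j'}$ with $j\ne j'$. There is a path of orthants, all containing $y$, from a member of $V_j$ to a member of $V_{j'}$. If it stays in $V_j$, its last vertex is in $\partial V_j$. If it leaves $V_j$, the vertex just before its first exit is in $\partial V_j$, because the exit edge lies within another set. Thus every point of $Y_j\cap D$ lies in an orthant of $\partial V_j$, and
$$\sum_jw(Y_j\cap D)\le2\tau\,\frac{C_0M}{\sqrt t}\le\frac{4C_0\ln(1/\varepsilon)}{a\sqrt t}\,W .$$
A value of $t$ of the stated order makes this at most $\varepsilon W$. □

## Appendix B. Proofs of the results

### B.1. Proof of Theorem 1

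Assume $\varepsilon\le1$, and put
$$\mu=\frac1m\sum_i\mu_i,\qquad \varepsilon_1=\frac{\varepsilon}{8m},\qquad t=t(\varepsilon_1),\qquad \tau=\frac{\varepsilon}{8m^2t}.$$

*The guess.* On each axis, mark the value $n$. Mark also, for each positive multiple of $\tau/3$ up to $1$, the first value at which the cumulative $\mu$-weight reaches it. For $x\in X$, let $\bar x$ be obtained by rounding each coordinate up to a marked value. Each slab $\{y:x_i\le y_i<\bar x_i\}$ has $\mu$-weight at most $\tau/3$.

Fix any program $U^*$, and let $G=\bigcup_{x\in U^*}{\uparrow}\bar x$. Then $G\subseteq U^*$, and $U^*$ is contained in the up-set
$$Z=\{x:\mu({\uparrow}x\setminus G)\le\tau\}.$$
There are at most $2^{(3/\tau+1)^3}$ candidates for $G$.

The algorithm tries all of them, together with all points $q$ of a grid of mesh $\varepsilon/4$ in $[0,1]^m$. For each pair, it uses linear programming to look for a monotone $h$ with $\mathbf 1_G\le h\le\mathbf 1_Z$ whose profile is within $\varepsilon/4$ of $q$. For the right pair, $\mathbf 1_{U^*}$ is feasible. The function $h$ found then has a profile within $\varepsilon/2$ of that of $U^*$.

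*The blocks.* Apply Lemma 10 to $Y=Z\setminus G$, with $p=w=\mu$ and parameter $\varepsilon_1$. The blocks $Y'_j=Y_j\setminus D$ are disjoint. No two points of different blocks are comparable, since $x\in Y'_j$ and $x\le y\in Y$ imply $y\in Y_j$. Each block has $\mu$-weight at most $2t\tau$. The remainder $E=Y\setminus\bigcup_jY'_j$ has $\mu(E)\le2\varepsilon_1$.

*The rounding.* On each block, write $h$ as a convex combination of the indicators of its level sets. Regard the coefficients as nonnegative unknowns. Require that they sum to one in each of the $s$ blocks, and that the total $\mu_i$-value over all blocks be preserved for each $i$. A basic solution has at most $s+m$ nonzero coefficients, so at most $m$ blocks use more than one level set.

Choose in each block one of the level sets that it uses, and let $S$ be their union. Output
$$U=G\cup\bigcup_{x\in S}{\uparrow}x .$$
We have $G\subseteq U\subseteq Z$. Moreover $U$ agrees with $S$ on every block, because different blocks are incomparable. Errors thus arise only on $E$ and on at most $m$ blocks. Since $\mu_i\le m\mu$,
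$$|\mu_i(U)-\mu_i(h)|\le m\,(2\varepsilon_1+2mt\tau)=\varepsilon/2 .$$
The profile of $U$ is therefore within $\varepsilon$ of that of $U^*$. □

### B.2. Proof of Theorem 2

For $\varepsilon\le1/4$, we obtain ratio $1-4\varepsilon$ for packing and ratio $1+4\varepsilon$ for covering. The theorem follows by rescaling $\varepsilon$, applying the covering algorithm to the miss rate, and keeping the better program.

Apply Lemma 7 with $\Lambda=2t(\varepsilon)$. We process every listed layer and keep the best feasible result, so it suffices to analyze the layer promised by that lemma.

Apply Lemma 10 to its set $Y$. Credit each point of $\bigcup_jY_j$ to one set containing it. Let $p_j$ be the $p$-weight credited to $Y_j$, and let $w_j=w(Y_j)$. Then
$$w_j\le\Lambda\tau,\qquad \sum_jw_j\le(1+\varepsilon)W,\qquad \sum_jp_j\ge(1-\varepsilon)P .$$
Sort the sets by decreasing $p_j/w_j$, placing first those with $w_j=0$. Every prefix holds at least as large a share of $\sum_jp_j$ as of $\sum_jw_j$. Our candidates are $U_0\cup Y$ and the unions of $U_0$ with a prefix. All are up-sets.

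*Packing.* If $W=0$, then $U_0\cup Y$ is feasible and good enough. Otherwise, take the shortest prefix whose $w_j$ sum to at least $\theta W$, or all the sets if there is no such prefix. Its cost is at most $\theta W+\Lambda\tau$, so the candidate is feasible. Its credited profit is at least
$$\frac{1-\varepsilon}{1+\varepsilon}\,\theta P\ge(1-2\varepsilon)\,\theta P .$$
The total profit is at least $(1-2\varepsilon)(1-\varepsilon)^2\beta^*\ge(1-4\varepsilon)\beta^*$.

*Covering.* If $\theta P=0$, then $U_0$ is feasible and optimal. If $\theta>1-\varepsilon$, then $U_0\cup Y$ is feasible and costs at most $\omega^*/(1-\varepsilon)$.

Otherwise, take the shortest prefix whose $p_j$ sum to at least $\theta P$. It exists, and it gives a feasible candidate. Without its last set, it costs at most $\theta W(1+\varepsilon)/(1-\varepsilon)$. The last set costs at most $\Lambda\tau\le\varepsilon\omega^*$. The total cost is at most
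$$\Big(\frac{1+\varepsilon}{1-\varepsilon}+\varepsilon\Big)\omega^*\le(1+4\varepsilon)\,\omega^* .\qquad\square$$

### B.3. Proof of Theorem 3

Apply Lemma 7 with $\varepsilon=1/2$ and $\Lambda=2$. For each layer and each orthant $O$, including $\mathbb R^d$, form the program $U_0\cup(O\cap Y)$. Keep the best feasible one.

*Packing.* For the promised layer, put $\tau'=\tau+\theta W/2$. Then $Y$ is $\tau'$-light, and
$$w(U_0)+2\tau'\le\alpha,\qquad p(U_0)+\theta P\ge\beta^*/4 .$$
If $W\le2\tau'$, then $U_0\cup Y$ is feasible and has profit at least $\beta^*/4$. Otherwise, Lemma 8 with $L=Y$ gives a feasible candidate of profit at least
$$p(U_0)+a(\theta/2)^kP\ \ge\ p(U_0)+a(\theta P/2)^k ,$$
where we used $P\le1$. One of $p(U_0)$ and $\theta P$ is at least $\beta^*/8$. The profit is therefore at least $a(\beta^*/16)^k$.

*Covering.* For the promised layer, put $\tau'=\max\{\tau,(\theta/a)^{1/k}W\}$. Since $\tau\le\omega^*\le1$, $W\le1$ and $\theta W\le\omega^*$, we have
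$$\tau'\le(\omega^*/a)^{1/k}.$$
Some orthant has $w(O\cap Y)\le2\tau'$ and $p(O\cap Y)\ge\theta P$. Indeed, take $\mathbb R^d$ if $W\le2\tau'$, and use Lemma 8 otherwise. The resulting candidate is feasible, and it costs at most
$$\omega^*+2\tau'\le(1+2a^{-1/k})\,(\omega^*)^{1/k}.$$

Apply the covering algorithm to the miss rate. Of the two programs obtained, the one with larger $TPR$ satisfies both bounds. □

### B.4. Proof of Theorem 4

It suffices to treat $d=2k$. For $k=2$, the embedding below corresponds to the reduction with thin rectangles in [14].

*The points.* Take a hypergraph on $\{1,\dots,N\}$ and write its edges as $k$-tuples, repeating a vertex if necessary.

- The edge $(v_1,\dots,v_k)$ gives the *edge point* $(v_1,-v_1,\dots,v_k,-v_k)$.
- Each vertex $v$ and each $i\le k$ give a *vertex point*. Its coordinates $2i-1$ and $2i$ are $v$ and $-v$, and all the others are $N+1$.

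An edge point is below the vertex point $(v,i)$ exactly when $v_i=v$. There are no other comparabilities. Add a point $\top$ above all these points and a point $\bot$ below them all.

Start from an instance of (F5), with $N$ large. Let $y$ be a rational number between one half of $b_k\mu/\log(1/\mu)$ and that value. In the Yes case, some up-set avoids $\bot$, contains a fraction at most $\mu$ of the vertex points, and contains a fraction at least $y$ of the edges.

In the No case, suppose an up-set contains a fraction at most $\nu$ of the vertex points, where $\nu\ge\mu$. The edges it contains use at most $k\nu N$ vertices. Split those vertices into at most $3k^2\nu/\mu$ parts of size at most $\mu N/k$. Each of these edges lies within a union of $k$ parts, and the No condition applies to every such union. So the fraction of edges in the up-set is at most
$$(3k^2\nu/\mu)^k\,B_k\mu^k=B'\nu^k,\tag{B.1}$$
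where $B'$ depends only on $k$. Put $\kappa=\min\{\alpha,1-\alpha\}$.

(i) Let $p$ be the distribution of the edges. Let $w$ spread weight $\kappa$ uniformly over the vertex points, and set
$$w(\top)=\alpha-\kappa\mu,\qquad w(\bot)=1-\alpha-\kappa+\kappa\mu .$$
A nonempty feasible program contains $\top$, so it contains a fraction at most $\mu$ of the vertex points. Hence $\beta^*\ge y$ in the Yes case, and $\beta^*\le B'\mu^k$ in the No case. Choose $\mu=\Theta_k(\delta\log(1/\delta))$ so that $y\ge\delta$.

(ii) Negate all coordinates. The sets rejected by programs are then the up-sets of the order built above. Let $p$ be uniform on the vertex points. Let $w$ be $\kappa$ times the edge distribution on the edge points, and set
$$w(\top)=1-\alpha-\kappa y,\qquad w(\bot)=\alpha-\kappa+\kappa y .$$
A program is feasible when its rejected set has $w$-weight at least $1-\alpha$. In the Yes case, this gives $1-\beta^*\le\mu$.

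In the No case, the rejected set of a feasible program contains a fraction at least $y$ of the edges. This follows from the weights if it avoids $\bot$, and it contains every point otherwise. By (B.1), the miss rate $\nu$ satisfies $B'\max\{\nu,\mu\}^k\ge y$. Since $k\ge2$, we have $B'\mu^k<y$ for small $\mu$. Hence $\nu\ge(y/B')^{1/k}$. Choose a rational $\mu\in[\delta/2,\delta]$.

(iii) Take a graph and an integer $K$ with $2\le K\le N$. Use the sample of (i) with $k=2$ and $\mu=K/N$, padded to dimension $d$. Then $\beta^*$ is at least the largest fraction of edges induced by $K$ vertices.

Conversely, the edges accepted by a feasible program use at most $2K$ vertices. Split them into six parts of size at most $\lfloor K/2\rfloor$. Some two parts together induce at least $1/15$ of the accepted edges. A constant-factor algorithm would thus approximate Densest $K$-Subgraph within a constant factor. Manurangsi [15] showed that this is impossible under the Exponential Time Hypothesis. □

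### B.5. Proof of Theorem 5

The first statement follows from Theorem 1, since $\Gamma$ is Lipschitz.

For the second, take a graph from (F6) and use the embedding of B.4 with $k=2$, without $\top$ and $\bot$. Give each of the two vertex points of $v$ negative weight $\pi(v)/2$. Draw a positive point as follows: with probability $1/2$ it is a randomly oriented random edge $(u,v)$, and with probability $1/2$ it is a pair $(v,v)$ with $v$ drawn from $\pi$.

Suppose a program accepts the first copies of the vertices in $A$ and the second copies of those in $B$. Its false positive rate is $f=(\pi(A)+\pi(B))/2$. Its true positive rate is at most $f-\Delta$, where
$$\Delta=\tfrac14\Big(\Pr_{(u,v)}[\mathbf 1_A(u)\ne\mathbf 1_B(v)]+\pi(A\triangle B)\Big)$$
and $(u,v)$ is a randomly oriented random edge of the graph. Equality holds when the program accepts all positive points in $A\times B$. By the triangle inequality, $\mathrm{cut}(A)\le4\Delta$.

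In the Yes case, taking $A=B=S$ gives $\Gamma\ge\frac14-\frac\xi8$.

In the No case, suppose that $\Gamma\ge\frac14-\xi$. Since
$$\Gamma\le\tfrac14-(f-\tfrac12)^2-(1-f)\Delta ,$$
for small $\xi$ we obtain $|f-\frac12|\le\sqrt\xi$ and $\Delta\le3\xi$. Then $|\pi(A)-f|\le\pi(A\triangle B)/2\le6\xi$, so $\pi(A)\in[\frac14,\frac34]$. But $\mathrm{cut}(A)\le12\xi<b\sqrt\xi$, a contradiction. The optima in the two cases therefore differ by at least $7\xi/8$. □
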